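# The Spectral Gap Needed to Bootstrap a Sketched SVD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bootstrap of Lopes, Erichson and Mahoney estimates the error of a sketched SVD from the sketch alone. Its guarantee assumes a fixed number of columns and fixed gaps between the singular values. This paper determines how far both assumptions can be relaxed for the leading right singular vector. For non-degenerate sub-Gaussian sketches with $t$ rows, the restriction on dimension can be removed entirely, at the cost of an arbitrarily small inflation of the estimate, if and only if the relative gap is of larger order than $\log\log t/\log t$. The threshold is thus nearly constant, and far above the sampling noise $t^{-1/2}$. At a small multiple of the threshold, we construct matrices for which squared-length sampling returns a vector exactly orthogonal to the true one, while the estimated error tends to zero. Lastly, a finite-sample bound shows that such failures are repaired by dividing the estimate by the square root of the observed gap and adding a dimension-free noise term. The square root is optimal.

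## 1 Introduction

A sketched SVD is only useful if its user can tell when it is accurate enough. Lopes, Erichson and Mahoney (2020), hereafter LEM, proposed to answer this question by resampling the rows of the sketch, which avoids any further pass over the input. They proved that the resulting bounds have asymptotically exact coverage when the number of columns is fixed and the limiting singular values are distinct.

In applications, however, the number of columns often exceeds the sketch size, and the gaps are unknown. An estimate that is too large then wastes computation, but an estimate that is too small certifies a wrong answer. The aim of this paper is to find out when the second event can occur.

### 1.1 Preliminaries on Sketching and the Bootstrap

**Sketched SVD.** Let $A\in\mathbb R^{n\times d}$ be non-zero, and let $G=A^\top A$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenvectors $v_1,v_2,\dots$. Let $\tilde A=SA$, where $S$ has $t$ i.i.d. rows and $\mathbb E[S^\top S]=I$. The rows $x_1,\dots,x_t$ of $\sqrt t\,\tilde A$ are i.i.d. copies of a vector $x$ with $\mathbb E[xx^\top]=G$. The sketched right singular vector $\tilde v$ is a top unit eigenvector of $\tilde G=\frac1t\sum_i x_ix_i^\top$. Its error is
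$$\tilde\epsilon=\rho(\tilde v,v_1),$$
where $\rho$ is the sine of the angle between two lines.

**Bootstrap.** Algorithm 1 of LEM, with index set $\{1\}$, draws $t$ rows from the sketch with replacement. If row $i$ is drawn $w_i$ times, the algorithm computes a top unit eigenvector $v^*$ of
$$G^*=\frac1t\sum_i w_ix_ix_i^\top$$
and records $\epsilon^*=\rho(v^*,\tilde v)$. Its output $\hat q$ is the empirical $(1-\alpha)$-quantile of $B$ such samples. Ties between eigenvalues are resolved by any fixed rule that depends only on the Gram matrix.

For the left singular vector, the error is $\tilde\epsilon_U=\rho(A\tilde v,Av_1)$. The estimate $\hat q_U$ is built from the samples $\rho(\tilde Av^*,\tilde A\tilde v)$.

### 1.2 The Coverage Problem

Theorem 1 of LEM gives $\mathbb P(\tilde\epsilon\le\hat q)\to1-\alpha$. We ask when the slightly weaker conclusion
$$\liminf_{t\to\infty}\ \mathbb P(\tilde\epsilon\le c\,\hat q)\ge1-\alpha\qquad\text{for every }c>1$$
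holds with no restriction on the size or stable rank of $A$. The answer involves the relative gap and one scale,
$$\gamma=1-\frac{\lambda_2}{\lambda_1},\qquad\qquad \ell=\ell_t=\frac{\log\log t}{\log t}.$$

### 1.3 Main Contributions and Related Work

Our main result is that $\gamma/\ell\to\infty$ is necessary and sufficient (Theorem 1). We also locate the effective dimension at which $\hat q$ stops being informative (Theorem 2). Below the gap threshold, we give examples of complete failure (Theorem 3) and a finite-sample correction of optimal order (Theorem 4).

**Other related work.** In fixed dimension, bootstrap failure at tied eigenvalues is classical (Beran and Srivastava, 1985), and Hall et al. (2009) developed a remedy. Wang, Zhang and Dobriban (2024) treat inference for many types of sketches, with fixed dimension and gap.

The closest results are the bootstrap approximations for spectral projectors of Naumov, Spokoiny and Ulyanov (2019) and Jirak and Wahl (2022). These give finer distributional conclusions than ours, under sufficient conditions that restrict the effective or relative rank. Theorem 1 has no such restriction, and its gap condition is also necessary.

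For eigenvalues in high dimensions, El Karoui and Purdom (2019) showed that the bootstrap is unreliable, and Ding, Hu and Xie (2026) give a correction at the spectral edge. The influence of the largest resampling weights on extreme eigenvalues appears in Yu, Zhao and Zhou (2025). Epperly and Tropp (2024) estimate the variance of randomized matrix computations and leave bias estimation open. In our first example the error is almost entirely bias.

Several of our tools are known. The upward bias of sample spikes is described by Paul (2007) and Nadler (2008), and relative perturbation bounds are central to the work of Jirak and Wahl. Theorem 4 combines out-of-bag evaluation (Breiman, 1996) with the principle that stability implies generalization (Bousquet and Elisseeff, 2002).

## 2 Mechanism of Failure

**Intuition.** Take $\lambda_1=1$. Sketching pushes a leading eigenvalue upward, by about the average of $h(x)=\frac1t x^\top(I-G)^\dagger x$ over the rows that carry its eigenvector. Under row sampling, two eigenvectors can be carried by different rows and receive different pushes. If the difference exceeds the gap, the sketch reverses their order. Resampling applies the same pushes again, so almost every bootstrap sample confirms the wrong order.

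**Origin of the threshold.** In a typical resample, some row is drawn about $1/\ell$ times. If $h(x)$ is much larger than $\ell$, such rows create a spurious top eigenvector, and the bootstrap reports an error near 1. Hence only pushes of size $O(\ell)$ can go unnoticed, and these can only overturn gaps of size $O(\ell)$.

## 3 Theory

**Theoretical setup.** Limits are taken as $t\to\infty$, with $\alpha\in(0,1)$ fixed and $B\to\infty$. The matrix, its dimensions and the sketching distribution may depend arbitrarily on $t$. We write "w.h.p." for "with probability tending to 1".

**Assumption SG.** *For a constant $K$, the following hold.*

*(i) $\mathbb E\exp\big(\langle x,v\rangle^2/(K\,v^\top Gv)\big)\le2$ whenever $v^\top Gv>0$.*

*(ii)* $\displaystyle\sum_{j\ge2}\frac{\mathbb E[\langle x,v_1\rangle^2\langle x,v_j\rangle^2]}{(\lambda_1-\lambda_j)^2}\ \ge\ \frac1K\sum_{j\ge2}\frac{\lambda_1\lambda_j}{(\lambda_1-\lambda_j)^2}.$

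**Remarks.** Gaussian random projections satisfy both conditions with $K=3$ for every matrix with $\gamma>0$. For row sampling, (i) excludes failures caused by rare influential rows. Condition (ii) is a dimension-free analogue of the positive-variance condition in LEM's Assumption RS.

Given a sequence $\gamma_t\in(0,1)$, let $p_t(c)$ be the infimum of $\mathbb P(\tilde\epsilon\le c\,\hat q)$ over all matrices and sketching distributions that satisfy Assumption SG and $\gamma\ge\gamma_t$. Below, $c_0$ and $K_0$ are positive absolute constants.

**Theorem 1.** *Fix $K\ge K_0$.*

*(a) If $\gamma_t/\ell_t\to\infty$, then $\liminf p_t(c)\ge1-\alpha$ for every $c>1$.*

*(b) If $\gamma_t=O(\ell_t)$, then $p_t(c)\to0$ for some $c>1$.*

*(c) If $\gamma_t\le c_0\ell_t/4$, then $p_t(c)\to0$ for every $c<\infty$.*

**Remarks.** Part (b) also holds along subsequences, so the condition in (a) is necessary and sufficient. A diagonal argument applied to (b) shows that (a) is false with $c=1$. The examples use row sampling, and we do not claim that the threshold is necessary for Gaussian projections alone.

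Coverage does not by itself make an estimate informative. Let $q(t)$ be the true $(1-\alpha)$-quantile of $\tilde\epsilon$, and put
$$m=\frac1t\sum_{j\ge2}\frac{\lambda_j}{\lambda_1-\lambda_j}.$$

**Theorem 2.** *Suppose that Assumption SG holds, that $m>0$, and that $\gamma/\ell\to\infty$. If $m/\ell\to0$, then $\hat q/q(t)\to1$ in probability. If $m/\ell\to\infty$, then $\hat q\to1$ in probability.*

For a fixed gap, the transition occurs at stable rank of order $t\log\log t/\log t$. The sketch itself remains accurate beyond this point, since the proof gives $q(t)\to0$ whenever $m=o(\gamma)$.

**Theorem 3.** *Let $N=N_t$ be integers such that $\tau=N/t$ satisfies $\sqrt t\,\tau\to\infty$ and $\tau\le c_0\ell$. Consider squared-length sampling of matrices with $3N+2$ columns and rows of equal norm.*

*(a) There is such a matrix with $\gamma\ge\tau/3$ for which, w.h.p.,*
$$\tilde\epsilon=\tilde\epsilon_U=1\qquad\text{and}\qquad\hat q_U\le\hat q\le6\sqrt\tau.$$
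*It satisfies SG(i) with $K=K_0$, and also SG(ii) if $N\ge t^{2/3}$.*

*(b) There are two such matrices, each with $\gamma>0$, whose sketches have total variation distance tending to zero, although w.h.p. $\tilde\epsilon=1$ for one and $\tilde\epsilon\le3\sqrt\tau$ for the other.*

**Remarks.** By (b), no function of the sketch can estimate $q(t)$ uniformly without a gap condition, even to within a fixed additive error below $1/2$. A valid upper bound is still possible. To state it, define
$$\tilde\gamma=1-\frac{\lambda_2(\tilde G)}{\lambda_1(\tilde G)},\qquad\bar\gamma=\max(\gamma,\tilde\gamma),\qquad\kappa=\sup_{\|v\|=1}\frac{\mathbb E\langle x,v\rangle^4}{\lambda_1^2}.$$

**Theorem 4.** *There is an absolute constant $C$ such that for every matrix, every sketch as in Section 1.1, every $t$ and $B$, every $\alpha\le0.1$ and every $\delta\in(0,1)$,*
$$\tilde\epsilon\ \le\ C\left(\frac{\hat q}{\sqrt{\bar\gamma}}+\frac1{\bar\gamma}\sqrt{\frac{\kappa}{\delta t}}\right)$$
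*holds with probability at least $1-\delta-e^{-B/200}$.*

**Remarks.** Assumption SG is not needed here. Replacing $\bar\gamma$ by $\tilde\gamma$ makes the bound computable from the sketch and a bound on $\kappa$, which equals 3 for Gaussian projections. In the example of Theorem 3(a), $\bar\gamma$ has order $\tau$ and the second term tends to zero. Thus the factor $\bar\gamma^{-1/2}$ cannot be replaced by one of smaller order.

## 4 Conclusion

For the leading right singular vector, a slightly inflated bootstrap bound needs no assumption on dimension, but it does need a nearly constant gap. Below that gap, a sketch can be both stable and wrong, so a small bootstrap estimate should be compared with $\sqrt{\tilde\gamma}$ before it is trusted. We have not determined the thresholds for later singular vectors, or for Gaussian projections alone.

## A Proofs

Section A.1 proves Theorems 1(a) and 2 from the lemmas in Sections A.2–A.4. Section A.5 proves Theorem 4. Section A.6 contains the examples, which prove Theorem 3 and the rest of Theorem 1.

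### A.1 Proof of Theorems 1(a) and 2

#### A.1.1 Notation and terminology for proofs

**Items related to matrices.** Until Section A.6, scale $A$ so that $\lambda_1=1$. The top eigenvalues of $\tilde G$ and $G^*$ are $\tilde\lambda$ and $\lambda^*$. Constants $C$ depend only on $K$.

Suppose a symmetric matrix has blocks $\begin{pmatrix}f&g^\top\\ g&H\end{pmatrix}$ with respect to a unit vector $e$ and its orthogonal complement, and $f>\lambda_1(H)$. Then its top eigenvalue $\lambda\ge f$ has an eigenvector $e+s$, where
$$s=(\lambda I-H)^{-1}g,\qquad\lambda=f+g^\top s.\tag{1}$$
Also, $\rho(e+s,e+s')=(1+o(1))\|s-s'\|$ when $s,s'\perp e$ tend to zero.

**Items related to probability.** By SG(i) and Minkowski's inequality, every fixed matrix $T$ satisfies
$$\mathbb E\|Tx\|^{2p}\le C\,(\mathbb E\|Tx\|^2)^p\qquad\text{for }1\le p\le6.\tag{2}$$
We combine this with Hölder's inequality without comment.

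The weights $w_i$ are the loads of $t$ balls in $t$ bins, and they are independent of the sketch. The following standard facts follow from first and second moments (cf. Raab and Steger, 1998). We have $\frac1t\sum w_i^2\to2$ in probability, and w.h.p.
$$\tfrac1t\textstyle\sum_i w_i^4\le16,\qquad\max_iw_i\le2/\ell.$$
The number of weights exceeding $1/(2\ell)$ tends to infinity in probability. At least $t/3$ weights are zero, except with probability $O(1/t)$.

Put $k_0=\lceil\sqrt{\log t}\rceil$, so that $k_0\ell\to0$, and define
$$w_i^\circ=w_i1\{w_i\le k_0\},\qquad G^\circ=\frac1t\sum_iw_i^\circ x_ix_i^\top.$$

Lastly, if $\epsilon^*$ lies w.h.p. below (or above) a function of the sketch, then so does $\hat q$. This follows from Markov's inequality applied to the fraction of exceptional bootstrap samples.

#### A.1.2 The main argument

Take any sequence of problems satisfying SG with $\gamma/\ell\to\infty$. These conditions are in force through Section A.4. It suffices to find, inside every subsequence, a further subsequence on which the conclusions hold. If $m=0$, then $A$ has rank one and $\tilde\epsilon=0$ w.h.p. We may therefore assume that $m>0$ and that $m/\ell$ converges in $[0,\infty]$.

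If the limit is infinite, Lemma 3 gives $\epsilon^*\to1$ in probability. Hence $\hat q\to1$, and $c\,\hat q\ge1\ge\tilde\epsilon$ w.h.p.

Now suppose the limit is finite. Write $x=\xi v_1+r$ with $r\perp v_1$, let $R=(I-G)^{-1}$ on $v_1^\perp$, and define
$$Z=\xi Rr,\qquad J=\tfrac1t\mathbb E\|Z\|^2,\qquad b=\tfrac1tR\,\mathbb E[rr^\top Z],\qquad\nu^2=J+\|b\|^2.$$
Note that $\mathbb EZ=0$. Lemma 4 gives
$$\tilde\epsilon=\Big\|\tfrac1t\textstyle\sum_iZ_i+b\Big\|+o_{\mathbb P}(\nu),\qquad\epsilon^*\ge\Big\|\tfrac1t\textstyle\sum_i(w_i-1)Z_i+b\Big\|-o_{\mathbb P}(\nu),\tag{3}$$
with equality in the second relation if $m/\ell\to0$. By Lemma 5, the two norms divided by $\nu$ have a common limit law $\Lambda$ along a subsequence, the second one conditionally on the sketch.

Let $q_\infty>0$ be the $(1-\alpha)$-quantile of $\Lambda$, and choose $q'<q_\infty<cq'$. Since $B\to\infty$, relation (3) gives $\hat q\ge\nu q'$ w.h.p. Therefore
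$$\liminf\mathbb P(\tilde\epsilon\le c\,\hat q)\ge\mathbb P(\Lambda<cq')\ge1-\alpha.$$

If $m/\ell\to0$, both relations in (3) are equalities. Since the support of $\Lambda$ is an interval, both $\hat q/\nu$ and $q(t)/\nu$ converge to $q_\infty$. ∎

### A.2 Intermediate results

**Fact 1** (Koltchinskii and Lounici, 2017, Theorem 9). *Let $z_1,\dots,z_k$ be i.i.d. vectors that satisfy SG(i), with second moment matrix $\Gamma$ in place of $G$. For $u\ge1$, put $L=\operatorname{tr}\Gamma+u\|\Gamma\|$. With probability at least $1-e^{-u}$,*
$$\Big\|\sum_{i\le k}(z_iz_i^\top-\Gamma)\Big\|\le C\big(\sqrt{k\|\Gamma\|L}+L\big).$$

The cited result is for centered vectors, which we can arrange by attaching random signs.

**Lemma 1.** *Let $T$ be a deterministic symmetric matrix with $\operatorname{tr}(TGT)\le t\mu$ and $\|TGT\|\le1/y$, where $y\ge\ell$. Let $(a_i)$ be any of $(1,\dots,1)$, $w$ or $w^\circ$. Under SG(i), w.h.p.,*
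$$\Big\|\frac1t\sum_ia_iT(x_ix_i^\top-G)T\Big\|\le C\Big(\sqrt{\mu/y}+\mu\max_ia_i\Big)+t^{-1/3}.$$

*Proof.* Condition on the weights and write $a_i=\sum_{k\ge1}1\{a_i\ge k\}$. W.h.p. there are at most $2/\ell$ non-empty layers, and layer $k$ contains at most $16t/k^4$ indices. Apply Fact 1 to the vectors $Tx_i$ in each layer with $u=\log t$, and sum over $k$. The terms involving $u$ total $O\big(\ell^{-1}\sqrt{\log t/t}\big)$. ∎

The next lemma limits how the heavily resampled rows can move $v^*$ toward a direction that was chosen without knowing which rows they are.

**Lemma 2.** *Let $\mathcal F$ be generated by the sketch and $w^\circ$. There is an $\mathcal F$-measurable $\theta=o_{\mathbb P}(\ell^4)$ with the following property. Let $0\le\lambda_-<\lambda_+$, and let $z$ be an $\mathcal F$-measurable unit vector spanned by eigenvectors of $G^\circ$ with eigenvalues at most $\lambda_-$. Then*
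$$\mathbb E\Big[|\langle z,v^*\rangle|\,1\{\lambda^*\ge\lambda_+\}\,\Big|\,\mathcal F\Big]\le\frac{\sqrt{\theta\tilde\lambda\lambda_+}}{\lambda_+-\lambda_-}.$$

*Proof.* Put $D=G^*-G^\circ$ and
$$\theta=\frac{t-\sum_iw_i^\circ}{\#\{i:w_i^\circ=0\}},$$
with $0/0=0$. By exchangeability, $\mathbb E[w_i-w_i^\circ\mid\mathcal F]=\theta\,1\{w_i^\circ=0\}$, so $\mathbb E[D\mid\mathcal F]\preceq\theta\tilde G$. Since $\mathbb E[w_11\{w_1>k_0\}]\le1/k_0!$, we have $\theta=O_{\mathbb P}(1/k_0!)=o_{\mathbb P}(\ell^4)$.

When $\lambda^*\ge\lambda_+$, iterating $\lambda^*v^*=G^\circ v^*+Dv^*$ gives
$$\langle z,v^*\rangle=\sum_{k\ge0}(\lambda^*)^{-k-1}\big\langle(G^\circ)^kz,\,Dv^*\big\rangle.$$
Because $0\preceq D\preceq\lambda^*I$, term $k$ has magnitude at most $\lambda_+^{-k-1/2}\|D^{1/2}(G^\circ)^kz\|$. The conditional mean of this bound is at most $\lambda_+^{-k-1/2}\lambda_-^k\sqrt{\theta\tilde\lambda}$. Summing over $k$ completes the proof. ∎

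### A.3 Lemma for large effective dimension

**Lemma 3.** *If $m/\ell\to\infty$, then $\epsilon^*\to1$ in probability.*

*Proof.* For $y>0$, put $R_y=((1+y)I-G)^{-1}$ and $\mu(y)=\frac1t\operatorname{tr}(GR_y)$. For a small constant $c_1\in(0,1)$, let $y$ be the smallest number in $[\ell,\infty)$ such that
$$\mu(y)\le c_1\min(y,1/k_0).\tag{4}$$
We have $m\le(1+y/\gamma)\mu(y)\le(1+y/\ell)y$, so $y/\ell\to\infty$. Thus (4) is an equality, and $\mu(y)/\ell\to\infty$.

*Upper bound without the heavy rows.* Apply Lemma 1 with $T=R_y^{1/2}$. If $c_1$ is small enough, then w.h.p. both $\tilde G$ and $G^\circ$ are dominated by $G+\frac12R_y^{-1}$. Hence
$$\max\big(\tilde\lambda,\ \lambda_1(G^\circ)\big)\le1+y/2.\tag{5}$$

*Lower bound with the heavy rows.* Fix an integer $M$, and let $i$ index one of the $M$ largest weights. W.h.p., $w_i\ge1/(2\ell)$. Put $z=R_yx_i$ and $h_i=\frac1tx_i^\top R_yx_i$.

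Conditionally on $x_i$ and $w$, Chebyshev's inequality shows that the other rows contribute $(1+O_{\mathbb P}(t^{-1/2}))\,z^\top Gz$ to $z^\top G^*z$. Also, $z^\top R_y^{-1}z=th_i$ and $z^\top Gz\le th_i/y$. It follows that
$$z^\top G^*z-(1+y)\|z\|^2=th_i\big(w_ih_i-1+o_{\mathbb P}(1)\big).$$

By (2) and the Paley–Zygmund inequality, each of these $M$ independent variables $h_i$ exceeds $\mu(y)/2$ with probability at least $1/C$. If one of them does, then $w_ih_i\ge\mu(y)/(4\ell)\to\infty$. Letting $t\to\infty$ and then $M\to\infty$ shows that $\lambda^*\ge1+y$ w.h.p.

*Conclusion.* On the event (5), apply Lemma 2 with $z=\tilde v$, $\lambda_-=1+y/2$ and $\lambda_+=1+y$. Its bound is at most $4\sqrt\theta/\ell=o_{\mathbb P}(1)$, so $\langle\tilde v,v^*\rangle\to0$ in probability. ∎

### A.4 Lemmas for small effective dimension

The quantity $\frac1t\mathbb E\|Rr\|^2$ lies between $m$ and $m/\gamma$. It is comparable to $J$, by (2) and SG(ii). Together with (2) and $\|R\|=1/\gamma$, this gives
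$$m/C\le J\le Cm/\gamma,\qquad\|b\|\le Cm/\gamma,\qquad\mathbb E\|Z\|^4\le C(tJ)^2.\tag{6}$$
In particular, $\nu\to0$ when $m=o(\gamma)$. The bias $b$ can be larger than the noise $\sqrt J$, so it has to be retained.

**Lemma 4.** *If $m/\ell$ has a finite limit, then (3) holds, with equality in its second relation if the limit is zero. The first relation needs only $m=o(\gamma)$.*

*Proof.* We treat three choices of weights, each with average 1:

- $a_i=1$ for all $i$;
- $a=w$, if $m/\ell\to0$;
- $a$ proportional to $w^\circ$, if $m/\ell$ has a positive limit.

Put $\omega=\frac1t\sum a_i^2$. This equals 1 for the first choice and tends to 2 for the others.

Write $\frac1t\sum a_ix_ix_i^\top$ in blocks $f,g,H$ with respect to $v_1$. Then $f=1+O_{\mathbb P}(t^{-1/2})$ and $Rg=\frac1t\sum a_iZ_i$. On $v_1^\perp$ we have $H=G+W$, where $W=\frac1t\sum a_i(r_ir_i^\top-G)$.

*Step 1: relative perturbation.* Let $T=R^{1/2}$, extended by zero on $v_1$. For each choice of weights, $m\max_ia_i\to0$ in probability. So Lemma 1 with $y=\gamma$ gives $\|TWT\|=o_{\mathbb P}(1)$. Therefore, w.h.p.,
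$$\lambda_1(H)\le1-\tfrac34\gamma,\qquad f\ge1-\tfrac14\gamma,\qquad\lambda I-H\succeq\tfrac12R^{-1}.\tag{7}$$
Thus (1) applies. Since $0\le g^\top s\le2g^\top Rg=O_{\mathbb P}(m)$, it gives $\lambda-1=o_{\mathbb P}(\gamma)$. Moreover, (7) implies
$$\|(\lambda I-H)^{-1}z\|\le2\gamma^{-1/2}\|Tz\|\qquad\text{for all }z\perp v_1.\tag{8}$$

*Step 2: second-order expansion.* Put $\hat s=Rg+\omega b$, which is $O_{\mathbb P}(\nu)$. Since $\lambda I-H=R^{-1}-W+(\lambda-1)I$,
$$(\lambda I-H)(s-\hat s)=(WRg-\omega R^{-1}b)+\omega Wb-(\lambda-1)\hat s.\tag{9}$$
We claim that $T$ maps each of the three terms to a vector of norm $o_{\mathbb P}(\sqrt\gamma\,\nu)$. For the third term, this follows from $\|T\|=\gamma^{-1/2}$ and $\lambda-1=o_{\mathbb P}(\gamma)$.

For the other two, condition on weights with $\frac1t\sum a_i^4\le C$. By (2), every fixed $z\perp v_1$ satisfies
$$\mathbb E\|T(rr^\top-G)z\|^2\le Ctm\|z\|^2.\tag{10}$$
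This gives $\mathbb E\|TWb\|^2\le Cm\|b\|^2=o(\gamma\nu^2)$, which handles the second term. For the first, write
$$TWRg=\frac1{t^2}\sum_{i,k}a_ia_k\,T(r_ir_i^\top-G)Z_k.$$
The summands with $i\ne k$ have mean zero in each of their two arguments, so different unordered pairs are uncorrelated. By (10), their total has second moment at most $CmJ$.

The summands with $i=k$ have total mean $\omega TR^{-1}b$. Since $r^\top Z=\xi\|Tr\|^2$, their total variance is at most
$$\frac C{t^3}\,\mathbb E\big[\xi^2\|Tr\|^6+\|TGZ\|^2\big]\le C\Big(m^3+\frac J{t^2\gamma}\Big).$$
Both bounds are $o(\gamma\nu^2)$ by (6), which proves the claim. Now (8) and (9) yield
$$s=\frac1t\sum_ia_iZ_i+\omega b+o_{\mathbb P}(\nu).\tag{11}$$

The choice $a_i=1$ gives the first relation in (3). If $m/\ell\to0$, subtracting it from the choice $a=w$ gives the second relation with equality.

*Step 3: restoring the heavy rows.* Suppose $m/\ell$ has a positive limit, and let $v^\circ$ be the top eigenvector of $G^\circ$. The third choice of weights satisfies $\frac1t\sum(a_i-w_i)^2\to0$ in probability. So (11) gives the second relation in (3) with $\rho(v^\circ,\tilde v)$ in place of $\epsilon^*$.

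Let $z$ be the normalized component of $\tilde v$ orthogonal to $v^\circ$. (If this component vanishes, there is nothing to prove.) Then
$$\epsilon^*\ge|\langle z,\tilde v\rangle|-|\langle z,v^*\rangle|=\rho(v^\circ,\tilde v)-|\langle z,v^*\rangle|.$$
By (7) and interlacing, $\lambda_2(G^\circ)\le1-\frac34\gamma$ w.h.p. Also, $\lambda^*\ge v_1^\top G^*v_1\ge1-\frac14\gamma$ and $\tilde\lambda\le2$ w.h.p. Lemma 2 therefore gives $|\langle z,v^*\rangle|=o_{\mathbb P}(\ell^2/\gamma)=o_{\mathbb P}(\ell)$. This is $o_{\mathbb P}(\nu)$, because $\nu^2\ge m/C$ and $m$ has order $\ell$. ∎

**Lemma 5.** *Every subsequence has a further subsequence along which the two norms in (3), divided by $\nu$, converge in law to the same variable $\Lambda$. For the second norm, the convergence holds conditionally on the sketch, in probability. Moreover, $\Lambda>0$ almost surely, and its support is an interval, possibly a single point.*

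*Proof.* Work in an eigenbasis of $\Gamma=\mathbb E[ZZ^\top]/(t\nu^2)$, with eigenvalues in decreasing order and padded with zeros. Pass to a subsequence on which, for every $k$, the $k$th eigenvalue tends to some $\varphi_k^2$ and the $k$th coordinate of $b/\nu$ tends to some $\beta_k$.

Fix $M$. By (6), the vector $Z/(\sqrt t\,\nu)$ has bounded fourth moment. Hence the empirical covariance of its first $M$ coordinates is consistent, and its empirical fourth moment is $O_{\mathbb P}(1)$. Lyapunov's theorem then gives the same Gaussian limit for the first $M$ coordinates of both sums, conditionally in the case of the second.

For the remaining coordinates, condition on the weights, and note that $\frac1t\sum(w_i-1)^2\to1$. In both cases, the normalized squared norm of these coordinates has mean tending to $1-\sum_{k\le M}(\varphi_k^2+\beta_k^2)$. The remaining block of $\Gamma$ has trace at most 1 and norm at most $1/M$. After expanding the square, the diagonal terms therefore have variance $O(1/t)$, and the off-diagonal and linear terms have variance $O(1/M)$.

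Letting $M\to\infty$, and using Markov's inequality for the conditional statement, gives the common limit
$$\Lambda^2=\sum_k(\varphi_kY_k+\beta_k)^2+1-\sum_k(\varphi_k^2+\beta_k^2),$$
where the $Y_k$ are independent standard normals. If $\varphi_1=0$, then $\Lambda=1$. Otherwise $\Lambda$ has no atoms, and its support is a half-line. ∎

### A.5 Proof of Theorem 4

Constants in this section are absolute. Put $\eta=C_1\sqrt{\kappa/(\delta t)}$ for a large constant $C_1$, and let $q$ be the conditional $0.85$-quantile of $\epsilon^*$ given the sketch. Hoeffding's inequality gives $\hat q\ge q$ except with probability $e^{-B/200}$. So it suffices to show that, with probability at least $1-\delta$,
$$\tilde\epsilon\le C\big(q/\sqrt{\bar\gamma}+\eta/\bar\gamma\big).$$
This is trivial unless $\eta\le1/2$ and $q$ is below a small constant, so assume both. In particular, $t$ is large.

*Step 1: a held-out sample.* Write $t$ as a sum of four integers that differ by at most 1, and pick one of them uniformly. Let $\mathcal I$ be a uniform set of that size among the indices with $w_i=0$. If there are fewer than $t/3$ such indices, choose among all indices instead. By symmetry, $\mathcal I$ is distributed as a random part of a uniform partition with these four sizes. Put
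$$H=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}x_ix_i^\top.$$

Rows with weight zero do not affect $v^*$. For a fixed unit vector $v$, we have $v^\top Gv\le1-\gamma\rho(v,v_1)^2$ and
$$\mathbb E\big(\langle x,v\rangle^2-\langle x,v_1\rangle^2\big)^2\le\kappa\|v-v_1\|^2\|v+v_1\|^2=4\kappa\,\rho(v,v_1)^2.$$
Condition on $w$, $\mathcal I$ and the rows outside $\mathcal I$, and apply Chebyshev's inequality. Except with probability $C\kappa/(t\eta^2)$, we obtain
$$|v_1^\top Hv_1-1|\le\eta,\qquad v^{*\top}Hv^*-v_1^\top Hv_1\le-\gamma\rho(v^*,v_1)^2+\eta\,\rho(v^*,v_1).\tag{12}$$

If $C_1$ is large, Markov's and Chebyshev's inequalities show that the sketch has two properties with probability at least $1-\delta$. First, (12) fails with conditional probability at most $0.04$. Second, $|v_1^\top\tilde Gv_1-1|\le\eta$. Fix such a sketch. All probabilities below are conditional on it.

*Step 2: stability bounds a variance.* Put $\Pi=I-\tilde v\tilde v^\top$, $Y_i=\langle x_i,\tilde v\rangle\Pi x_i$ and $V=t^{-2}\sum\|Y_i\|^2$. The $Y_i$ sum to zero, and $\Pi G^*\tilde v$ is an average of $t$ uniform draws from them. Its norm therefore has second moment $V$ and fourth moment at most $4V^2$. By the Paley–Zygmund inequality, $\|\Pi G^*\tilde v\|^2\ge V/10$ with probability above $0.2$.

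The events $\epsilon^*>q$ and $\tilde v^\top G^*\tilde v>25\tilde\lambda$ have probabilities at most $0.15$ and $0.04$. Outside them, $\lambda^*\le25\tilde\lambda/(1-q^2)$ and
$$\|\Pi G^*\tilde v\|\le\|(\lambda^*I-G^*)\tilde v\|\le\lambda^*q.$$
Since $0.2>0.19$, it follows that $V\le C\tilde\lambda^2q^2$.

*Step 3: comparison on the held-out sample.* Put $\beta=\tilde\lambda/(v_1^\top\tilde Gv_1)\ge1$. The numbers $\langle x_i,\tilde v\rangle^2-\beta\langle x_i,v_1\rangle^2$ sum to zero, so every partition has a part on which their sum is non-negative. Hence, with probability at least $1/4$,
$$\tilde v^\top H\tilde v\ge\beta\,v_1^\top Hv_1.$$
Also $\mathbb E\|\Pi H\tilde v\|^2\le5V$, so $\|\Pi H\tilde v\|\le C\tilde\lambda q$ except with probability $0.04$.

Since $0.25>0.15+0.04+0.04$, some outcome satisfies these two inequalities together with (12) and $\epsilon^*\le q$. For that outcome $\tilde\lambda\le3\beta\,v_1^\top Hv_1$, and so
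$$v^{*\top}Hv^*\ge(1-q^2)\,\tilde v^\top H\tilde v-2q\|\Pi H\tilde v\|\ge\beta(1-Cq^2)\,v_1^\top Hv_1.$$
Combining this with (12), and using $Cq^2\le1/2$, gives
$$\tfrac14(\beta-1)+\gamma\rho(v^*,v_1)^2\le Cq^2+\eta(\tilde\epsilon+q).$$

Now $v_1^\top\tilde Gv_1\le\tilde\lambda(1-\tilde\gamma\tilde\epsilon^2)$ implies $\beta-1\ge\tilde\gamma\tilde\epsilon^2$. The triangle inequality implies $\tilde\epsilon^2\le2\rho(v^*,v_1)^2+2q^2$. Therefore
$$\bar\gamma\,\tilde\epsilon^2\le C(q^2+\eta^2+\eta\tilde\epsilon),$$
and solving for $\tilde\epsilon$ completes the proof. ∎

### A.6 Examples attaining the threshold

Each example is a distribution for $x$ with finite support and rational probabilities. List its values with the corresponding multiplicities and divide by $\sqrt n$, where $n$ is the length of the list. This gives a matrix $A$ whose uniform row sampling produces $x$. Here $n$ is exponential in $d$.

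In both examples, $x$ has one of two types, each with probability $\frac12+o(1)$. Given the type, its entries have fixed magnitudes and independent random signs. Thus $\langle x,v\rangle$ is conditionally a Rademacher sum with variance at most $3v^\top Gv$, and SG(i) holds with $K=9$.

Each type is supported on one *spike* coordinate and one *bulk* block, and the two bulk blocks are disjoint. Consider a type with spike entry $\pm\chi$ and $N'\to\infty$ bulk entries $\pm\chi'$. Let $H$ be its bulk block in $\frac1t\sum a_ix_ix_i^\top$, and let $g$ be the block between its spike and its bulk. For $a_i=1$ (with $\omega=1$) or $a=w$ (with $\omega=2$), we have w.h.p.
$$\|g\|^2=(1+o_{\mathbb P}(1))\frac{\omega\chi^2\chi'^2N'}{2t},\qquad\|H-\mathbb EH\|\le C\Big(\sqrt{\frac{N'}t}+\frac{N'}{t\ell}\Big)+t^{-1/3}.\tag{13}$$
The second relation is Lemma 1 with $y=1$ and $T$ the projection onto the bulk. The first holds because, given the weights and types, the coordinates of $g$ are i.i.d. Rademacher sums. For the same reason, it also holds for $a_i=w_i-1$, with $\omega=1$.

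Choose $c_0$ so small that the bound on $\|H-\mathbb EH\|$ is eventually below $0.01$ whenever $N'\le2c_0t\ell$.

**Example 1 (proof of Theorems 3 and 1(c)).** Split the coordinates into groups of sizes $1+2N$ and $1+N$. For a rational $\vartheta$ with $|\vartheta|\le\tau/5$, define the two types as follows.

| Type | Probability | Support | Spike entry | Bulk entries |
|---|---|---|---|---|
| 1 | $(1+\vartheta)/2$ | first group | $\pm\sqrt2$ | $2N$ entries $\pm1/\sqrt2$ |
| 2 | $(1-\vartheta)/2$ | second group | $\pm\sqrt2$ | $N$ entries $\pm1$ |

We always have $\|x\|^2=N+2$, so uniform and squared-length sampling coincide. The matrix $G$ is diagonal, with spike eigenvalues $1\pm\vartheta$ and bulk eigenvalues $\frac14+o(1)$ and $\frac12+o(1)$.

Both $\tilde G$ and $G^*$ are block diagonal with respect to the groups. Apply (1) in each group. By (13), $\|g\|^2=(1+o_{\mathbb P}(1))\omega\tau$, and $f=1\pm\vartheta+o_{\mathbb P}(\tau)$ because $\sqrt t\,\tau\to\infty$. W.h.p., the spectrum of $\lambda I-H$ lies in $[0.73,0.77]$ for the first group and in $[0.48,0.52]$ for the second. So the top eigenvalues of the groups satisfy
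$$\lambda^{(1)}\le1+\vartheta+1.37\,\omega\tau+o_{\mathbb P}(\tau),\qquad\lambda^{(2)}\ge1-\vartheta+1.92\,\omega\tau-o_{\mathbb P}(\tau).$$
The second is larger for both $\omega=1$ and $\omega=2$. Hence $\tilde v$ and $v^*$ are both supported on the second group. By (1), each lies within sine distance $2.1\sqrt{\omega\tau}$ of that group's spike. This gives $\epsilon^*\le6\sqrt\tau$ w.h.p. The same formulas give $\tilde\gamma=O(\tau)$.

Take $\vartheta=\tau/5$. Then $\gamma=2\vartheta/(1+\vartheta)\ge\tau/3$, and $v_1$ is the spike of the first group. The vectors $\tilde v$ and $v_1$ have disjoint supports, and so do $A\tilde v$ and $Av_1$. Thus $\tilde\epsilon=\tilde\epsilon_U=1$. Multiplication by $\tilde A$ cannot increase the angle to its top right singular vector, so $\hat q_U\le\hat q$.

The left side of SG(ii) is at least a constant times $N$. The sum on its right side is $O(N+\tau^{-2})$, which is $O(N)$ when $N\ge t^{2/3}$. This proves Theorem 3(a), and the choice $N=\lfloor c_0t\ell\rfloor$ proves Theorem 1(c).

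For Theorem 3(b), take $\vartheta=\pm1/t$. The two sketches differ only in the law of $t$ Bernoulli type labels, so their total variation distance is $O(t^{-1/2})$. For the positive sign, $\tilde\epsilon=1$ w.h.p. For the negative sign, $v_1$ is the second spike, and $\tilde\epsilon\le3\sqrt\tau$ w.h.p. ∎

**Example 2 (proof of Theorem 1(b)).** Suppose $\gamma_t\le L\ell$ for a constant $L$. Put
$$\gamma=L\ell,\qquad N=\lfloor c_0t\ell\rfloor,\qquad\tau=N/t,\qquad N'=\lceil t\ell^{5/2}\rceil.$$
The two types are equally likely and share a single spike coordinate, whose entry is $\pm1$. Type 1 has $N$ bulk entries $\pm1$, and type 2 has $N'$ bulk entries $\pm\sqrt{2(1-\gamma)}$. Then
$$G=\operatorname{diag}\big(1,\ \tfrac12I_N,\ (1-\gamma)I_{N'}\big).$$
The gap is $\gamma$, and SG(ii) holds because $\langle x,v_1\rangle^2=1$.

Apply (1) with $f=1$, $g=(g_1,g_2)$ and $H=\operatorname{diag}(H_1,H_2)$. By (13),
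$$\|g_1\|^2\sim\omega\tau/2,\qquad\|g_2\|^2\sim\omega\ell^{5/2},\qquad\|H_2-(1-\gamma)I\|=o_{\mathbb P}(\ell).$$
The second bulk contributes only $O_{\mathbb P}(\ell^{3/2})$ to $\lambda-1$, and the spectrum of $\lambda I-H_1$ lies in $[0.48,0.52]$. Hence, w.h.p.,
$$p:=\tilde\lambda-1\in[0.95\tau,\,1.05\tau],\qquad p^*:=\lambda^*-1\in[1.9\tau,\,2.1\tau].$$

The first bulk contributes $O_{\mathbb P}(\ell^{1/2})$ to $s$, whereas the second contributes a vector whose norm has order $\ell^{1/4}$. Using stars for the resampled quantities, we get
$$s=\frac{g_2}{\gamma+p}+o_{\mathbb P}(\ell^{1/4}),\qquad s^*=\frac{g_2^*}{\gamma+p^*}+o_{\mathbb P}(\ell^{1/4}).$$
By (13), $\|g_2\|^2\sim\|g_2^*-g_2\|^2\sim\frac12\|g_2^*\|^2$. So $g_2$ and $g_2^*-g_2$ are asymptotically orthogonal and of equal length. Setting $u=(p^*-p)/(\gamma+p^*)$, it follows that
$$\frac{(\epsilon^*)^2}{\tilde\epsilon^{\,2}}=u^2+(1-u)^2+o_{\mathbb P}(1).$$

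W.h.p., $u$ lies in a compact subinterval of $(0,1)$ that depends only on $L$. Hence there is a constant $c'>1$ such that $\epsilon^*\le\tilde\epsilon/c'$ w.h.p., and therefore $\hat q\le\tilde\epsilon/c'$ w.h.p. Since $\tilde\epsilon>0$ w.h.p., the coverage of $c\,\hat q$ tends to zero for every $c\in(1,c')$. ∎
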